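# Conjugate duality for polyhedral set-valued maps: The number of multipliers

Claude

*Autonomous unpublished manuscript*

This paper determines the worst-case order of the number of multipliers needed to attain the dual value in Löhne's conjugate duality. We treat polyhedral convex problems whose optimal value has a recession cone with nonempty interior. The objective is measured by two numbers: the epigraph of each scalarization has at most $k\ge2$ facets, and each value has at most $\ell$ faces. For fixed $k$, the answer is of order $\ell^{\lfloor k/2\rfloor}$ if the image space has dimension two or three, and of order $\ell^{k/2}$ in every higher dimension. The upper bounds do not depend on the number of variables. The same orders hold for the number of facets of the optimal value, where they are attained by maps of one real variable.

Keywords: set-valued optimization; conjugate duality; dual attainment; scalarization; sections and projections of polyhedra

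Mathematics Subject Classification 2020: 90C29; 90C46; 52B05

## 1 Introduction

Löhne [8] extended Fenchel's duality theorem to functions whose values are closed convex subsets of $Y=\mathbb R^p$. Given convex maps $f:\mathbb R^n\rightrightarrows Y$, $g:\mathbb R^m\rightrightarrows Y$ and a matrix $A$, the primal objective and its infimum are
$$F(x)=f(x)+g(Ax),\qquad P=\operatorname{cl}\bigcup_xF(x).$$
For a fixed direction $c\in Y$, the dual objective is
$$d_c(u^*)=\operatorname{cl}\Big(\bigcup_x\big(f(x)-\langle u^*,Ax\rangle c\big)+\bigcup_u\big(g(u)+\langle u^*,u\rangle c\big)\Big).\tag{1}$$
Always $P\subseteq d_c(u^*)$. Under a constraint qualification and for suitable $c$, the intersection of all these sets is $P$ [8, Theorem 4.3, Corollary 4.4]. For polyhedral problems, feasibility suffices as a qualification [8, Remark 5.1].

The scalar theorem also provides one optimal multiplier. The theorem of [8] has no such clause. For polyhedral data it is natural to ask for a finite set of multipliers whose dual values intersect in $P$. How small can this set be?

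The proof in [8] passes between the values $F(x)$ and the scalarizations
$$F_w(x)=-\sup\{\langle w,y\rangle\mid y\in F(x)\}.$$
We therefore measure a problem by the sizes $k$ of its scalarizations and $\ell$ of its values. Separable objectives $\varphi(x)c+B$ might suggest a bound that is linear in $\ell$. We show that the correct exponent of $\ell$ is
$$\kappa=\kappa(k,p):=\begin{cases}\lfloor k/2\rfloor&\text{if }p\in\{2,3\},\\ k/2&\text{if }p\ge4.\end{cases}\tag{2}$$
For instance, scalarizations with three affine pieces require order $\ell$ multipliers in the worst case for three objectives, but order $\ell^{3/2}$ for four.

We know of no published bounds of this kind. Finite primal solutions of polyhedral set-valued problems are studied in [9], [10], and a duality theory with half-space values is developed in [5]. McMullen's upper bound theorem [11] counts faces in terms of the dimension and the number of inequalities, neither of which is prescribed for our graphs. For single-valued linear objectives ($\ell=1$), exponential growth in $k$ is known from polytopes with large shadows [1].

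The closest result is a trade-off of Chazelle, Edelsbrunner and Guibas [4]; see the proof of [7, Theorem 3.2]. In generic coordinates, a convex subdivision of the plane has at most $(6\ell)^k$ regions if horizontal lines meet at most $k$ regions and other lines at most $\ell$, where $\ell\ge2$. That result compares two families of shadows of a three-dimensional polytope. Ours compares sections with projections in arbitrary dimension and identifies the exponent. Halving an exponent by counting from two ends is familiar from Seidel [13], and recursive examples with small shadows occur in [4], [7].

The paper has the following plan. Section 2 relates the faces of the graph to the scalarizations. Section 3 gives the upper bounds and Section 4 the matching examples. Section 5 contains the duality theorem. Section 6 treats growing $k$ and problems in one variable.

We use standard convex analysis [12] and Menger's theorem. As in [12], $\delta^*(\cdot\,|B)$ is the support function and $0^+B$ the recession cone of $B$. Faces are nonempty, a polyhedron is a face of itself, and facets are taken relative to the affine hull. Throughout, $k\ge2$, $p\ge2$ and $r:=\lfloor k/2\rfloor$.

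## 2 The structure of a polyhedral objective

A map $F:\mathbb R^n\rightrightarrows Y$ is *polyhedral* if its graph $G$ is a nonempty convex polyhedron. Let $\pi$ and $\rho$ be the projections of $\mathbb R^n\times Y$ onto its two factors. Then $D:=\pi(G)$ is the domain of $F$, and $P=\rho(G)$ is its infimum.

The nonempty values of $F$ have a common recession cone, whose polar we denote by $W$. For $w\in W$, the function $F_w=-\delta^*(w|F(\cdot))$ is proper, convex and polyhedral, with domain $D$. We say that $F$ is of *type* $(k,\ell)$ if

- $\operatorname{epi}F_w$ has at most $k$ facets for every $w\in W$;
- $F(x)$ has at most $\ell$ faces for every $x\in D$.

If $D=\mathbb R^n$, the first condition says that each $F_w$ is a maximum of at most $k$ affine functions.

When proving upper bounds, we replace $\mathbb R^n$ by the affine hull of $D$. If $D$ is a point, $P$ has at most $\ell$ faces and the bounds are trivial. So let $n\ge1$ and $\operatorname{int}D\neq\emptyset$.

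The *cells* of $w\in W$ are the projections of the nonvertical facets of $\operatorname{epi}F_w$. They form a face-to-face subdivision of $D$. The vertical facets correspond to the facets of $D$, so
$$\#\{\text{cells of }w\}+\#\{\text{facets of }D\}\le k.\tag{3}$$
Each cell has at most $k-1$ facets, hence at most $2^{k-1}$ faces. The *lift* of a cell $C$ of $w$ is
$$Q=\{(x,y)\in G\mid x\in C,\ \langle w,y\rangle=-F_w(x)\}.$$
If $v$ is the gradient of $F_w$ on $C$, then $Q$ is the face of $G$ exposed by $(v,w)$, and $\pi(Q)=C$. In particular, only finitely many cells occur as $w$ varies. For a face $I$ of $C$, put $Q|_I:=Q\cap(I\times Y)$.

A point of $\mathbb R^n$ is called *generic* if it lies on the boundary of no set $\pi(Q)$, where $Q$ is a face of $G$. Generic points are dense.

**Lemma 2.1** *Let $F$ be of type $(k,\ell)$.*

(i) *A generic point belongs to $\pi(Q)$ for at most $\ell$ faces $Q$ of $G$.*

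(ii) *Every face of $G$ has the form $Q|_I$, where $Q$ is a lift and $I$ is a face of $\pi(Q)$.*

**Proof.** (i) A generic $x\in\pi(Q)$ lies in $\operatorname{int}\pi(Q)=\pi(\operatorname{ri}Q)$. Hence $Q$ is the smallest face of $G$ containing $Q\cap(\{x\}\times Y)$. This slice is a face of $\{x\}\times F(x)$, and there are at most $\ell$ of those.

(ii) Let the face be exposed by $(v,w)$. Then $w\in W$, and the set $I$ of maximizers of $\langle v,\cdot\rangle-F_w$ is a face of a cell of $w$. Take for $Q$ the lift of that cell. □

Weights with the largest permitted number of cells have an additional property, which is responsible for the exponent when $k$ is odd.

**Lemma 2.2** *Let $F$ be of type $(k,\ell)$ and let $w$ have exactly $k$ cells. Let $C$ be one of them, with lift $Q$. If $C=\operatorname{conv}(I\cup I')$ for two faces $I,I'$ of $C$, then $Q=\operatorname{conv}(Q|_I\cup Q|_{I'})$.*

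**Proof.** We first show that all weights in $W$ near $w$ have the same cells as $w$. Otherwise there are $w_i\to w$ whose subdivisions differ from that of $w$. After passing to a subsequence, all $w_i$ have the same lifts. Let $Q'$ be one of these and let $(x,y)\in Q'$. Then $y$ maximizes every $w_i$ on $F(x)$, and therefore also $w$. Thus $F_w(x)=-\langle w,y\rangle$ throughout the convex set $Q'$, and $F_w$ is affine on $\pi(Q')$. So the subdivision of $w_i$ refines that of $w$. It has at most $k$ cells, so the two coincide, a contradiction.

Now let $x=\theta x_1+(1-\theta)x_2$ with $x_1\in I$, $x_2\in I'$ and $0<\theta<1$. By the first step, the support functions of $F(x)$ and of $\theta F(x_1)+(1-\theta)F(x_2)$ agree near $w$; outside $W$ both are infinite. Their subdifferentials at $w$, which are the faces exposed by $w$, are therefore equal. Hence every point of $Q$ above $x$ lies in $\operatorname{conv}(Q|_I\cup Q|_{I'})$. Points above $I\cup I'$ and the reverse inclusion need no argument. □

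## 3 Counting the faces of the graph

Let $F$ be of type $(k,\ell)$. We reach the cells by short chains that start from a fixed set of points. Let $\mathcal H$ be the finite family of open half-spaces that meet $D$ and are bounded by the affine hull of a facet of a cell of some weight. A *starting set* is a nonempty finite set $S$ of generic points of $D$ that meets every member of $\mathcal H$.

**Lemma 3.1** *There is a starting set with at most $2^{k+1}$ points.*

**Proof.** By (3), $D$ has at most $k-1$ facets. Hence $D=\operatorname{conv}V+\operatorname{cone}R+L$, where $L$ is its lineality space and $|V|,|R|\le2^{k-1}$. Choose $\xi\in L$ such that the normal of a member of $\mathcal H$ vanishes at $\xi$ only if it vanishes on $L$. Fix $x_0\in V$. For large $\tau$, the set
$$V\cup\{x_0+\tau d\mid d\in R\cup\{\xi,-\xi\}\}$$
meets every member of $\mathcal H$. Move its points slightly to generic points of $D$. □

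Fix a starting set $S$ with $|S|\le2^{k+1}$. For $w\in W$, form a graph whose vertices are the cells of $w$ and an additional root. Two cells are adjacent if they share a facet, and a cell is adjacent to the root if it meets $S$. The *depth* of a cell is its distance from the root.

A face of $G$ is *shallow* if, for some $w$, it is the lift of a cell of depth at most $r$. Let $N$ be the number of shallow faces, and put
$$\mathcal E:=\{Q|_I\mid Q\text{ shallow},\ I\text{ a face of }\pi(Q)\}.$$
Then $|\mathcal E|\le2^{k-1}N$.

**Lemma 3.2** $N\le2^{k+1}k^{r-1}\ell^r$.

**Proof.** We count the sequences of lifts along paths from the root, for all weights together. By Lemma 2.1 (i), there are at most $|S|\ell$ choices for the first lift. Given a lift $Q$, there are at most $k-1$ choices for the facet of $\pi(Q)$ that is crossed next. The finitely many cells that have this facet and lie on its other side contain a common generic point. So they have at most $\ell$ lifts altogether. Consequently,
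$$N\le|S|\,\ell\sum_{j=0}^{r-1}\big((k-1)\ell\big)^j\le2^{k+1}k^{r-1}\ell^r.\qquad\square$$

**Lemma 3.3** *Let $C$ be a cell of $w$ of depth greater than $r$, and let $Q$ be its lift. Then $k=2r+1$, and $C$ has exactly two facets $I,I'$. Moreover,*
$$Q|_I,\ Q|_{I'}\in\mathcal E\qquad\text{and}\qquad Q=\operatorname{conv}(Q|_I\cup Q|_{I'}).$$

**Proof.** The cell $C$ is not adjacent to the root, so $w$ has other cells. Let $C'$ be any of them. An interior point of $C$ lies in some $H\in\mathcal H$ disjoint from $C'$. Join a point of $S\cap H$ to a point of $H\cap\operatorname{int}C$ in general position. The segment stays in $H\cap\operatorname{int}D$ and changes cells only through relative interiors of facets. This gives a path from the root to $C$ that avoids $C'$.

By Menger's theorem, there are two internally disjoint paths from the root to $C$. Each has at least $r$ inner vertices. Thus $w$ has at least $2r+1$ cells. By (3), we conclude that $k=2r+1$, that $D=\mathbb R^n$, and that the two paths have exactly $r$ inner vertices each and contain all cells.

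Every neighbour of $C$ has depth at least $r$. Hence $C$ has exactly two neighbours, the last inner vertices of the paths, and both have depth $r$. Since $D=\mathbb R^n$, the cell $C$ has exactly two facets. Above each of them, $Q$ agrees with the lift of the neighbour. This gives $Q|_I,Q|_{I'}\in\mathcal E$.

A polyhedron with two facets is a slab or a wedge, and in both cases it is the convex hull of its facets. Lemma 2.2 completes the proof. □

We call such a lift $Q$ a *bridge*, with *ends* $Q|_I$ and $Q|_{I'}$. Every proper face of $C$ is a face of one of its neighbours. By Lemma 2.1 (ii), each face of $G$ therefore belongs to $\mathcal E$ or is a bridge.

The next proof uses the familiar quadratic relation between the density of a simple graph and its cutwidth; compare [6].

**Lemma 3.4** *There are at most $5|\mathcal E|\sqrt\ell$ bridges.*

**Proof.** Regard the bridges as edges joining their ends. By Lemma 3.3 this graph is simple. Consider a connected component with $j\ge2$ vertices. The sets $\pi(E)$ of its vertices $E$ are either parallel hyperplanes or half-hyperplanes with a common relative boundary. Order the vertices by position in the first case and by angle in $[0,2\pi)$ in the second, breaking ties arbitrarily.

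Cut this list into consecutive blocks of size $q=\lceil\sqrt\ell\rceil$, the last one possibly smaller. At most $j(q-1)/2\le j\sqrt\ell$ edges lie within blocks. If $j\le q$, these are all the edges.

Otherwise there are at most $2j/q$ blocks. For the last vertex $E$ of each block, choose two generic points close to a relative interior point of $\pi(E)$, one on each side. If a bridge joins different blocks, its slab or wedge contains $\pi(E)$ for the last vertex $E$ of the block in which it begins. This also holds for a wedge that passes through angle $0$. It therefore contains one of the chosen points. By Lemma 2.1 (i), there are at most $2\ell\cdot2j/q\le4j\sqrt\ell$ such bridges. Summing over the components gives the assertion. □

**Theorem 3.5** *The infimum $P$ of a polyhedral map of type $(k,\ell)$ has at most*
$$3\cdot2^kN\ell^{\kappa-r}\le3(16k)^{k/2}\ell^\kappa\tag{4}$$
*facets.*

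**Proof.** Every facet of $P$ is the image under $\rho$ of a face of $G$. For even $k$ there are no bridges, and $P$ has at most $|\mathcal E|$ facets. For odd $k$, Lemma 3.4 gives at most $6|\mathcal E|\sqrt\ell$ facets.

It remains to remove the factor $\sqrt\ell$ when $p\le3$. Choose $y_E\in\operatorname{ri}\rho(E)$ for every $E\in\mathcal E$. At most $|\mathcal E|$ facets contain one of these points in their relative interior. Any other facet is the image of a bridge, so it has the form $\operatorname{conv}(\rho(E)\cup\rho(E'))$. By [12, Theorem 6.9], its relative interior contains $\theta y_E+(1-\theta)y_{E'}$ for $0<\theta<1$. In particular $y_E\ne y_{E'}$.

Choose one such segment in each of these facets. The segments form a simple graph with at most $|\mathcal E|$ vertices, drawn without crossings on the relative boundary of $P$. Radial projection embeds this boundary in a two-dimensional sphere. The graph is thus planar and has at most $3|\mathcal E|$ edges. Hence $P$ has at most $4|\mathcal E|$ facets.

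In all cases the number of facets is at most $6|\mathcal E|\ell^{\kappa-r}$. Now apply $|\mathcal E|\le2^{k-1}N$ and Lemma 3.2. □

**Remark 3.6** Every face of $G$ contains a member of $\mathcal E$. So $P$ has at most $|\mathcal E|=O_k(\ell^{\lfloor k/2\rfloor})$ vertices in every dimension. The half-integer exponent cannot occur for the vertices.

## 4 Objectives with a large infimum

Our graphs will be epigraphs of conjugate functions, and it is easier to construct the functions before conjugation. Let $p\in\{2,4\}$. Write the points of $\mathbb R^p$ as $\zeta=(v,t,z)$ with $v,t\in\mathbb R$ and $z\in\mathbb R^{p-2}$; for $p=2$ the variable $z$ is absent. The variable $v$ will be dual to $x$. Put
$$Z:=(-2,2)^{p-2},\qquad\Sigma:=(-1,1)\times\mathbb R\times Z.$$

A finite polyhedral convex function $\Phi$ on $\mathbb R^p$ is *admissible* if, for some $T$, it is affine on each of the two parts of $\Sigma$ where $|t|>T$. We associate four numbers with it.

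- $b(\Phi)$ is the largest number of affine pieces of $\Phi(\cdot,t,z)$ on $(-1,1)$, for $t\in\mathbb R$ and $z\in Z$.
- $\lambda(\Phi)$ is the maximum, over $x\in\mathbb R$, of the number of distinct sets $\partial\Phi(\zeta)$, $\zeta\in\Sigma$, that contain a vector with first coordinate $x$.
- $\omega(\Phi)$ is the number of distinct sets $\partial\Phi(\zeta)$ with $\zeta\in\Sigma$ and $|v|\ge1/2$.
- $\nu(\Phi)$ is the number of *corners*, that is, of points of $\mathbb R\times(-1,1)^{p-2}$ where the function $\Phi(0,\cdot)$ has a subdifferential of dimension $p-1$.

The number $b$ will control the scalarizations, $\lambda$ and $\omega$ the values, and $\nu$ the infimum. We begin with one function for each parity of $k$.

**Lemma 4.1** *Let $s=q^2$ with a positive integer $q$. There are admissible functions with $\lambda\le288s$ and $\omega\le24s$ such that*

(i) *for $p=2$, the function does not depend on $v$, and $\nu\ge s$;*

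(ii) *for $p=4$, we have $b\le2$ and $\nu\ge s^{3/2}$.*

**Proof.** (i) Take $\Phi(v,t)=\sum_{j=1}^s|t-j|$.

(ii) Choose a convex piecewise affine $\gamma:\mathbb R\to\mathbb R$ with exactly $q$ kinks, all in $(-1,1)$, and with $1/10\le\gamma\le1/8$ on $[-2,2]$. Define
$$\alpha_i=\max\{|t|,\gamma(z_i)\},\qquad\Theta=\max\{\alpha_1,\ t+v+\alpha_2\},\qquad\Phi(v,t,z)=\sum_{j=1}^q\Theta(v,t-4j,z).$$
The subdifferential of a maximum is the convex hull of the subdifferentials of its active terms. On $\Sigma$, each $\alpha_i$ thus has at most $6q+5$ distinct subdifferentials, and $\Theta$ has at most $(6q+6)^2\le144q^2$.

Suppose that $|v|\ge1/2$ and both terms of $\Theta$ are active. Then $|t+v|=|\alpha_1-\alpha_2|\le1/40$. Hence $|t|>1/8$, and locally $\alpha_1=\alpha_2=|t|$. So $\Theta$ has at most $2(6q+5)+2\le24q$ subdifferentials where $|v|\ge1/2$.

On $\Sigma$ we have $\Theta=-t$ for $t\le-1$ and $\Theta=2t+v$ for $t\ge1$. In the band $|t-4j|\le2$, the function $\Phi$ is therefore its $j$-th summand plus an affine function. Its subgradients there have first coordinates in $[j-1,j]$, so a given $x$ concerns at most two bands. No further subdifferentials occur outside the bands. This gives admissibility, $b\le2$, $\lambda\le288q^2$ and $\omega\le24q^2$.

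Finally, let $z_1,z_2$ be kinks of $\gamma$ and put $t=\gamma(z_1)-\gamma(z_2)$. Then $|t|\le1/40$. Near this point,
$$\Theta(0,t,z)=\max\{\gamma(z_1),\ t+\gamma(z_2)\},$$
and the subdifferential at the point is a tetrahedron. Each band thus contains at least $q^2$ corners. □

The next lemma multiplies the number of corners by $s$, while $b$ grows by two and $\lambda$ grows only additively.

**Lemma 4.2** *Let $\Phi$ be admissible with $b(\Phi)\le\beta$. Suppose that $\beta\ge2$ or that $\Phi$ does not depend on $v$. For every positive integer $s$ there is an admissible $\Phi'$ with*
$$b(\Phi')\le\beta+2,\quad\lambda(\Phi')\le\lambda(\Phi)+8\omega(\Phi)+15,\quad\omega(\Phi')\le12s,\quad\nu(\Phi')\ge s\,\nu(\Phi).$$

**Proof.** Throughout, $z\in Z$. We first surround $\Phi$ by four affine pieces, and then place $s$ copies of the result along the $t$-axis.

Choose $T>0$ such that $\Phi$ is affine on both parts of $\Sigma$ where $|t|>T/4$. Put
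$$M=\max\{|v|,|t|/T\},\qquad\widetilde\Psi=\max\{\Phi,\ R(M-\tfrac34)\}.$$
Since $\Phi$ grows at most linearly and $Z$ is bounded, we can choose $R$ so large that the first term is strictly larger for $M\le1/2$ and strictly smaller for $M\ge1$. In particular, all corners of $\Phi$ persist.

Consider $\widetilde\Psi(\cdot,t,z)$. Its pieces come from $\Phi(\cdot,t,z)$ on $(-1,1)$, from the two functions $R(\pm v-\frac34)$, and from the constant $R(|t|/T-\frac34)$. If $|t|\le T/2$, the constant is never active. If $|t|>T/2$, then $\Phi$ contributes at most one piece. There are then at most four pieces, and at most three if $\Phi$ does not depend on $v$. So there are always at most $\beta+2$ pieces.

The function $M$ has eight subdifferentials where $M>0$. Both terms of $\widetilde\Psi$ can be active only where $1/2<M<1$. At such a point $\partial\Phi$ is one of the sets counted by $\omega(\Phi)$, because either $|v|>1/2$ or the point lies in one of the two affine parts. Hence at most
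$$\lambda(\Phi)+8\omega(\Phi)+8\tag{5}$$
subdifferentials of $\widetilde\Psi$ contain a vector with a given first coordinate.

The rescaled function
$$\Psi(v,t,z)=\tfrac14\big(R^{-1}\widetilde\Psi(4v,4Tt,z)+\tfrac34\big)$$
satisfies the same bounds. It equals $\max\{|v|,|t|\}$ wherever this maximum is at least $1/4$. By convexity, its subgradients have first coordinates in $[-1,1]$. Define
$$\Phi'(v,t,z)=\sum_{j=1}^s\Big(\Psi(v,t-4j,z)+3\max\{0,\ t-4j-2+v\}\Big).$$
We divide $\Sigma$ into three kinds of regions.

In the band $|t-4j|<1$, the function $\Phi'$ is $\Psi(v,t-4j,z)$ plus an affine function with $v$-slope $3(j-1)$. The first coordinates of its subgradients lie in $[3j-4,3j-2]$. These intervals are disjoint, so only one band contributes to $\lambda(\Phi')$ for a given $x$, and its contribution is at most (5). Each band contributes at most eight sets to $\omega(\Phi')$ and at least $\nu(\Phi)$ corners.

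In the gap $4j+1\le t\le4j+3$, which we extend to $t\ge4s+1$ for $j=s$, the function $\Phi'$ is a maximum of two affine functions. It has three subdifferentials there, with first coordinates in $[3j-3,3j]$. A given $x$ concerns at most two gaps.

For $t\le3$ there is a single subdifferential.

Adding these contributions gives the four estimates. Finally, $\Phi'$ is affine on $\Sigma$ for $t<3$ and for $t>4s+3$. □

**Theorem 4.3** *There is an absolute constant $a$ with the following property. For all $p\ge2$, $k\ge2$ and $\ell\ge ak$, there is a polyhedral map $F:\mathbb R\rightrightarrows\mathbb R^p$ of type $(k,\ell)$, with domain $\mathbb R$, whose infimum $P$ satisfies $\operatorname{int}0^+P\ne\emptyset$ and has at least $(\ell/(ak))^\kappa$ facets.*

**Proof.** Replacing $F(x)$ by $F(x)\times\mathbb R$ changes none of the relevant counts. For odd $k$ and $p\le3$ we may use $k-1$. So it suffices to treat even $k$ with $p=2$ and odd $k$ with $p=4$. In both cases $\kappa=k/2$.

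Let $s$ be a square. Start with Lemma 4.1 and apply Lemma 4.2 exactly $r-1$ times. This yields an admissible $\Phi$ with
$$b\le k-1,\qquad\lambda\le288rs,\qquad\omega\le24s,\qquad\nu\ge s^{k/2}.$$
Choose $B=[-T,T]\times[-1,1]^{p-2}$ with all corners in its interior. Let $\bar\Phi$ equal $\Phi$ on $\Omega=[-\frac12,\frac12]\times B$ and $+\infty$ elsewhere. Its conjugate is finite and polyhedral. Define
$$F(x):=\operatorname{epi}\bar\Phi^*(x,\cdot)\subseteq\mathbb R^{p-1}\times\mathbb R.$$

The function $\bar\Phi^*(x,\cdot)$ is the conjugate of $\tau\mapsto\min_v\big(\bar\Phi(v,\tau)-vx\big)$. Hence $W$ is generated by $B\times\{-1\}$, and
$$F_{(\tau,-1)}(x)=\max_{|v|\le1/2}\big(vx-\Phi(v,\tau)\big)\qquad(\tau\in B).\tag{6}$$
Only the two endpoints and the kinks of $\Phi(\cdot,\tau)$ are needed in this maximum. Thus every scalarization has at most $b+1\le k$ affine pieces.

A proper face of $F(x)$ is exposed by some $(\tau,-1)$ with $\tau\in B$. If $v$ attains the maximum in (6), this face is the graph of $\bar\Phi^*(x,\cdot)$ over
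$$\{\eta\mid(x,\eta)\in\partial\Phi(v,\tau)+N_\Omega(v,\tau)\}.$$
The box $\Omega$ has at most $81$ normal cones $N_\Omega$. If $|v|<1/2$, then $\partial\Phi(v,\tau)$ contains a vector with first coordinate $x$. If $|v|=1/2$, it is counted by $\omega$. Therefore $F(x)$ has at most
$$1+81(\lambda+\omega)\le13000\,ks$$
faces.

The graph of $F$ is $\operatorname{epi}\bar\Phi^*$, so $\delta^*((\tau,-1)|P)=\bar\Phi(0,\tau)$. Thus $P$ is the epigraph of the conjugate of $\bar\Phi(0,\cdot)$. Every corner gives a different facet of $P$. Moreover $0^+P=W^\circ$, which has interior points because $B$ is bounded.

Take $a=52000$, and let $s$ be the largest square not exceeding $\ell/(13000k)$. Then $s\ge\ell/(ak)$, and the assertion follows. □

## 5 Attainment of the dual value

We return to the dual problem (1). A finite set $\Lambda\subseteq\mathbb R^m$ *attains the dual value* if
$$\bigcap_{u^*\in\Lambda}d_c(u^*)=P.$$
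When $0^+P$ has interior points, the directions prescribed in [8, Theorem 4.3] are those in $\pm\operatorname{int}0^+P$. We can now state the main result, with $\kappa$ from (2) and $a$ from Theorem 4.3.

**Theorem 5.1 (Attainment theorem)** *Let $p\ge2$ and $k\ge2$.*

(i) *Let $f$ and $g$ be polyhedral, with $n$ and $m$ arbitrary. Suppose that $F=f+g\circ A$ has nonempty domain and is of type $(k,\ell)$, and let $c\in\pm\operatorname{int}0^+P$. Then the dual value is attained by at most $3(16k)^{k/2}\ell^\kappa$ multipliers.*

(ii) *If $\ell\ge ak$, there is such a problem with $\operatorname{int}0^+P\neq\emptyset$ in which, for every $c\in Y$, attainment requires at least $(\ell/(ak))^\kappa$ multipliers. Here $f$ is everywhere nonempty and of type $(k,\ell)$, and $g$ is single-valued and linear.*

*For fixed $k$, the worst-case number of multipliers in this class is therefore $\Theta(\ell^\kappa)$ as $\ell\to\infty$.*

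**Proof.** (i) The polyhedron $P$ has interior points, so it is the intersection of its facet half-spaces. Let $w$ be the outer normal of a facet. Since $0\ne w\in(0^+P)^\circ$, we have $\langle w,c\rangle\ne0$.

The scalarizations $f_w$ and $g_w$ are proper polyhedral convex functions, and $\inf(f_w+g_w\circ A)=-\delta^*(w|P)$ is finite. In this situation the polyhedral Fenchel theorem [3, Corollary 5.1.9] gives equality of the primal and dual values, with dual attainment. Thus, for some $v\in\mathbb R^m$,
$$\delta^*(w|P)=f_w^*(A^Tv)+g_w^*(-v).$$
As in the proof of [8, Theorem 4.3], we rescale this multiplier. For $u^*=-v/\langle w,c\rangle$, formula (1) gives
$$\delta^*(w|d_c(u^*))=f_w^*(A^Tv)+g_w^*(-v).$$
So $d_c(u^*)$ contains $P$ and lies in the half-space of the facet. One multiplier per facet suffices, and Theorem 3.5 applies.

(ii) We use the mechanism of the dual description [8, (14)]. With $F$ from Theorem 4.3 and $u\in\mathbb R^p$, put
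$$f(x,u)=F(x)+u,\qquad g(u)=\{-u\},\qquad A(x,u)=u.$$
The objective is $(x,u)\mapsto F(x)$. Both it and $f$ are of type $(k,\ell)$. By (1),
$$d_c(u^*)=P+\{u-\langle u^*,u\rangle c\mid u\in\mathbb R^p\}.$$
The subspace on the right has dimension at least $p-1$. Since $0^+P$ has interior points, $d_c(u^*)$ is a half-space or $Y$. Any description of $P$ by half-spaces uses at least one for each facet. □

**Remark 5.2** Part (ii) concerns the multipliers $u\mapsto\langle u^*,u\rangle c$ of [8]. We make no such claim for arbitrary operator multipliers. Theorem 4.3 itself does not refer to a dual problem, and it gives the same lower bound for every dual whose proper values are half-spaces, such as that of [5].

## 6 Growing $k$ and problems in one variable

The constants in Theorem 5.1 are far apart when $k$ is large. Better uniform estimates follow from a variant of the set-pair inequalities of Bollobás [2] and Tuza [14], whose short proof we include.

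**Lemma 6.1** *Let $Q_1,\dots,Q_J$ be distinct objects, and let $A_i,B_i$ be sets with $|A_i|\le\ell$ and $|B_i|\le h$. Suppose that $A_i\cap B_i=\{Q_i\}$ for all $i$, and $A_i\cap B_j\ne\emptyset$ for $i<j$. Then $J\le h\,e^h(1+\ell/h)^h$.*

**Proof.** Form a random set $\mathcal R$ by selecting each object independently with probability $\theta=h/(h+\ell)$. The $i$-th event is that $B_i\subseteq\mathcal R$ and $A_i\cap\mathcal R=\{Q_i\}$. Its probability is at least $\theta^h(1-\theta)^\ell\ge\theta^he^{-h}$. If the events with indices $i<j$ both occur, then $Q_i\in B_j$. So at most $h$ events occur simultaneously. Taking expectations proves the assertion. □

**Corollary 6.2** *There are absolute constants $a_1,a_2>0$ such that the following holds for all $p\ge2$ and $k\ge2$.*

(i) *For $\ell\ge a^2k$, the logarithm of the worst-case number of multipliers in Theorem 5.1 lies between $\frac16k\log(\ell/k)$ and $a_1k\log(\ell/k)$.*

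(ii) *For $\ell\ge ak$, the largest number of facets of the infimum of a polyhedral map $\mathbb R\rightrightarrows\mathbb R^p$ of type $(k,\ell)$ lies between $(\ell/(ak))^\kappa$ and $(a_2\ell/k)^\kappa$.*

**Proof.** The lower bounds follow from Theorems 4.3 and 5.1 and from $\kappa\ge k/3$.

For each lift $Q_i$, choose a weight $w_i$ that produces it and a generic point $x_i\in\pi(Q_i)$. Let $A_i$ consist of the lifts whose projections contain $x_i$. By Lemma 2.1 (i), $|A_i|\le\ell$.

(i) Let $B_i$ consist of the lifts of all cells of $w_i$. Lemma 6.1 applies with $h=k$. By Lemma 2.1 (ii), the graph has at most $2^{k-1}ke^k(1+\ell/k)^k$ faces. This also bounds the number of facets of $P$, and hence the number of multipliers.

(ii) As a starting set take two generic points of $D$, one to the left and one to the right of all cell endpoints interior to $D$. A shallow face is then the lift of one of the first $r$ or last $r$ cells of some weight.

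Consider the faces of the first kind, choose $w_i$ accordingly, and order them by increasing $x_i$. Let $B_i$ consist of the lifts of the cells of $w_i$ up to and including $\pi(Q_i)$. For $i<j$, the cells belonging to $B_j$ cover $x_i$. So Lemma 6.1 applies with $h=r$. By symmetry,
$$N\le2re^r(1+\ell/r)^r.$$
Insert this into the left-hand side of (4) and use $k\le3r$. □

**Example 6.3** For two objectives, the lower bound on the number of multipliers already holds with $n=m=1$. Take $F$ from Theorem 4.3 with $p=2$, and put
$$f(x)=F(x)+(x,0),\qquad g(u)=\{(-u,0)\},\qquad A=1.$$
Here $0^+P=\{y\mid y_2\ge T|y_1|\}$, so every $c\in\pm\operatorname{int}0^+P$ has $c_2\ne0$. Therefore
$$d_c(u^*)=P+\mathbb R\big((1,0)-u^*c\big)$$
is a half-plane or the plane. At least $(\ell/(ak))^{\lfloor k/2\rfloor}$ multipliers are needed, although each scalarized problem only asks for the minimum of a convex function of one variable with at most $k$ affine pieces.

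## References

[1] N. Amenta, G.M. Ziegler (1999). Deformed products and maximal shadows of polytopes. *Contemp. Math.*, **223**, 57–90.

[2] B. Bollobás (1965). On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, **16**, 447–452.

[3] J. Borwein, A. Lewis (2000). *Convex Analysis and Nonlinear Optimization.* Springer, New York.

[4] B. Chazelle, H. Edelsbrunner, L.J. Guibas (1989). The complexity of cutting complexes. *Discrete Comput. Geom.*, **4**, 139–181.

[5] A.H. Hamel (2009). A duality theory for set-valued functions I: Fenchel conjugation theory. *Set-Valued Var. Anal.*, **17**, 153–182.

[6] B. Kloeckner (2009). Cutwidth and degeneracy of graphs. arXiv preprint.

[7] J.C. Lagarias, Y. Luo, A. Padrol (2018). Moser's shadow problem. arXiv:1310.4345.

[8] A. Löhne (2005). Optimization with set relations: Conjugate duality. *Optimization*, **54**, 265–282.

[9] A. Löhne (2023). Existence of solutions for polyhedral convex set optimization problems. arXiv:2304.09298.

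[10] A. Löhne, C. Schrage (2013). An algorithm to solve polyhedral convex set optimization problems. *Optimization*, **62**, 131–141.

[11] P. McMullen (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, **17**, 179–184.

[12] R.T. Rockafellar (1970). *Convex Analysis.* Princeton University Press, Princeton.

[13] R. Seidel (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.*, **5**, 115–116.

[14] Zs. Tuza (1987). Inequalities for two set systems with prescribed intersections. *Graphs Combin.*, **3**, 75–80.
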